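# SHARP MOMENT CONDITIONS FOR THREE BANDWIDTH SELECTORS IN THE MULTIPLICATIVE CENSORING MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=X_iU_i$ be observed, where the $U_i$ are uniform on $[0,1]$ and the $X_i$ have a square integrable density and a finite second moment. Brunel, Comte and Genon-Catalot proposed a kernel estimator of this density and three bandwidth selectors: a Goldenshluger–Lepski rule whose penalty contains $\mathbb E(Y^2)$, the same rule with the empirical moment, and cross-validation. They proved an oracle inequality for the first one under eight moments. For Schwartz kernels with monotone Fourier transform, and a non-integer penalty constant $\kappa>1$, we determine how many moments each rule needs to have the risk of the oracle up to a constant factor. With a flat-top kernel and bandwidths down to $n^{-1/3}$, the answer is $4$ for the first rule, $13/6$ for cross-validation and for the empirical rule with $\kappa<2$, and $2$ for the empirical rule with $\kappa>2$. When all bandwidths in $(0,1]$ are allowed, cross-validation has infinite risk for every density and every $n\ge2$. So has the empirical rule if $\kappa<4$ and $n\ge 4$, whereas it satisfies the oracle inequality if $\kappa>4$.

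**Keywords.** Bandwidth selection. Cross-validation. Goldenshluger–Lepski method. Heavy tails. Minimal penalty. Multiplicative censoring model.

**AMS subject classifications.** 62G07 - 62N01

## 1. Introduction

We study the model
$$Y_i=X_iU_i,\qquad i=1,\dots,n, \tag{1}$$
in which the $X_i$ are real random variables with unknown density $f$, the $U_i$ are uniform on $[0,1]$, and these $2n$ variables are independent. Only the $Y_i$ are available for estimating $f$.

The model goes back to Vardi (1989). Brunel, Comte and Genon-Catalot (2016), hereafter BCG, introduced a kernel estimator $\hat f_h$ whose integrated variance is of order $\mathbb E(Y^2)/(nh^3)$. They selected $h\ge n^{-1/3}$ by the method of Goldenshluger and Lepski (2011). Their Theorem 2.2 states that, for a large enough penalty constant and if $\mathbb E(X^8)<\infty$,
$$\mathbb E\|\hat f_{\hat h}-f\|^2\le c\,R_n+C/n, \tag{2}$$
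where $R_n$ is the best bias-variance bound over the bandwidth collection. They remark that $\mathbb E(Y^2)$ can be replaced in the penalty by its empirical version, and that the minimal penalty constant is hard to find. They also try a cross-validation criterion in simulations, and report that it is unstable.

Later work has turned to other estimators: Laguerre projections (Belomestny *et al.* (2016)) and Mellin transform methods (Belomestny and Goldenshluger (2020) for the pointwise risk, Brenner Miguel *et al.* (2021) for the global risk). The last paper avoids moment conditions by taking $X>0$ and weighting the loss by $x$. For the survival function and the unweighted loss, Brenner Miguel and Phandoidaen (2022) assume $\mathbb E(Y^{5/2})<\infty$. We know of no result showing that a selector in this model needs more moments than the estimator itself does.

With direct observations, moments play no role. Stone (1984) proved that cross-validation is asymptotically optimal for bounded densities; see Hesse (1999) for additive deconvolution. The criterion is known to degenerate when the number of ties is of order $n$ (Silverman (1986)). Lacour and Massart (2016) identified the minimal penalty of the Goldenshluger–Lepski method in the direct model.

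In Model (1), an observation enters the estimator with a weight proportional to its size. We show that the behaviour of a selector is then governed by an integer $k$: the number of nearly tied observations of size $\sqrt n$ that suffice to mislead it. This number is $1$ when the penalty uses the true moment, $2$ for cross-validation, and $\lceil\kappa\rceil$ when the penalty is $\kappa$ times the empirical variance term, for non-integer $\kappa>1$. If the tail of $X$ has index $p>2$ and the smallest bandwidth is $n^{-\gamma}$, $\gamma\ge1/3$, such clusters add to the risk a term of order
$$n^{-\beta_k},\qquad \beta_k=\frac{1+k(p-1)}2-\gamma(4-k). \tag{3}$$

We prove both the lower bound and the matching oracle inequality, for square integrable $f$ and for Schwartz kernels with monotone Fourier transform. Within this class of kernels, there are three consequences.

- The eight moments in (2) can be lowered to four, and no further.
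- Estimating $\mathbb E(Y^2)$ is strictly better than knowing it: with the empirical moment and $\kappa>2$, two moments suffice.
- The minimal penalty constant is $\kappa=1$. For the empirical rule, the constant above which no minimal bandwidth is needed is $\kappa=4$.

We do not settle the boundary values $\kappa\in\{1,2,3,4\}$, and we treat the density only, not the survival function.

Section 2 defines the three rules and gives the matching bounds. Section 3 deals with selection over all of $(0,1]$. Proofs are in Section 4, and the two moment inequalities that they use are recalled in Section 5.

## 2. Bandwidth selection above a minimal bandwidth

### 2.1. Definition of the estimator and of the three rules

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$, $\star$ for convolution, $G^*(\omega)=\int e^{i\omega u}G(u)du$, and $G_h=h^{-1}G(\cdot/h)$. Throughout, $n\ge2$ and the following two assumptions are in force.

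**(K)** $K$ is an even real Schwartz function, $K^*(0)=1$, and $K^*$ is nonincreasing on $[0,\infty)$.

**(F)** $f\in\mathbb L^2(\mathbb R)$ and $\mathbb E(X^2)<\infty$.

Assumption (K) covers the Gaussian kernel, the higher order kernels $K^*(\omega)=e^{-\omega^{2j}}$, and *flat-top* kernels, for which $K^*=1$ near $0$. The estimator of BCG is
$$\hat f_h=\frac1n\sum_{i=1}^nL_h(Y_i),\qquad L_h(y)(x)=K_h(y-x)+y\,(K_h)'(y-x).$$
Its mean is $f_h=K_h\star f$. With $\sigma^2=\mathbb E(Y^2)$, set
$$b(h)=\|f-f_h\|,\qquad v(h)=\frac{\|K\|^2}{nh}+\frac{\sigma^2\|K'\|^2}{nh^3},\qquad R(h)=b^2(h)+v(h).$$
Then $\mathbb E\|\hat f_h-f\|^2=R(h)-\|f_h\|^2/n$. Let $\hat v(h)$ be $v(h)$ with $\sigma^2$ replaced by $\hat\sigma^2=n^{-1}\sum Y_i^2$. Given a set of bandwidths $\mathcal H_n$, put $R_n=\min_{h\in\mathcal H_n}R(h)$.

For a penalty $V$, define
$$D(h,h')=\|\hat f_{h'}-K_h\star\hat f_{h'}\|^2,\qquad A(h)=\sup_{h'\in\mathcal H_n}\big(D(h,h')-V(h')\big)_+ .$$
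Each of the following rules takes for $\hat h$ any measurable minimizer over $\mathcal H_n$ of a criterion.

- **(GL)** The criterion is $A+V$, with $V=\kappa v$.
- **(EGL)** The criterion is $A+V$, with $V=\kappa\hat v$.
- **(CV)** With $\hat f_{h,[i]}$ the estimator computed without $Y_i$, the criterion is
$$CV(h)=\|\hat f_h\|^2-\frac2n\sum_{i=1}^n\big[\hat f_{h,[i]}(Y_i)+Y_i\hat f'_{h,[i]}(Y_i)\big].$$

Our $\kappa$ is $\kappa_1\|K\|_1^2$ in the notation of BCG. We attach to each rule the integer
$$k=1\ \text{ for (GL)},\qquad k=\lceil\kappa\rceil\ \text{ for (EGL)},\qquad k=2\ \text{ for (CV)}.$$
In this section the bandwidths satisfy the following condition.

**(H)** $\mathcal H_n$ is a compact subset of $(0,1]$. Its minimum satisfies $\underline h_n\asymp n^{-\gamma}$ for some $\gamma\ge1/3$, and $\mathcal H_n$ meets $[h,2h]$ for every $h\in[\underline h_n,1/2]$.

The grids $\{1/j\}$ and $\{2^{-j}\}$ cut at $n^{-1/3}$, suggested by BCG, satisfy (H) with $\gamma=1/3$.

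### 2.2. Global risk: upper and lower bounds

Recall that $\beta_k$ is given by (3). It increases with $k$, and $\beta_k\ge5/2$ when $k\ge4$ and $p\ge 2$.

**Theorem 2.1.** *Assume* (H) *and $\mathbb P(|X|>x)=O(x^{-p})$ for some $p\ge2$. For* (CV)*, and for* (GL) *and* (EGL) *with $\kappa>1$,*
$$\mathbb E\|\hat f_{\hat h}-f\|^2\le c\,R_n+C\big(n^{-1}+n^{-\beta_k}\big).$$
*The constant $c$ depends only on $\kappa$ (it is numerical for* (CV)*), and $C$ does not depend on $n$.*

The last term cannot be improved, for any density with tail index $p>2$.

**Theorem 2.2.** *Assume* (H)*.*

*(i) Suppose that $\mathbb P(|X|>x)\asymp x^{-p}$ as $x\to\infty$, with $p>2$. For* (CV)*, for* (GL) *with any $\kappa>0$, and for* (EGL) *with non-integer $\kappa>1$,*
$$\liminf_{n\to\infty}\ n^{\beta_k}\,\mathbb E\|\hat f_{\hat h}-f\|^2>0 .$$

*(ii) For* (GL) *and* (EGL) *with $0<\kappa<1$, and every $f$, there is $c>0$ such that*
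$$\mathbb P\big(\|\hat f_{\hat h}-f\|^2\ge c\,n^{3\gamma-1}\big)\to1.$$

Part (ii) is the analogue in Model (1) of the phenomenon found by Lacour and Massart (2016).

The exponent in (i) arises as follows. The sample contains $k$ observations of size $\sqrt n$ within distance $h$ of each other with probability of order $h^{k-1}n^{(1-k(p-1))/2}$. Their contribution to $\|\hat f_h\|^2$ is proportional to $k^2$, while their contribution to $\hat v(h)$ is proportional to $k$. The rule mistakes the excess for signal, selects a bandwidth of order $h$, and suffers a loss of order $1/(nh^3)$.

### 2.3. The number of moments

Put $\vartheta=2\ell/(2\ell+3)$ if $1-K^*(\omega)\asymp|\omega|^\ell$ near $0$, and $\vartheta=1$ if $K$ is flat-top. The Gaussian kernel has $\vartheta=4/7$.

**Corollary 2.1.** *Assume* (H)*, let $K$ be of one of these two types, and let $p\ge2$. Consider* (CV)*,* (GL) *with $\kappa>1$, or* (EGL) *with non-integer $\kappa>1$. Then*
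$$\mathbb E\|\hat f_{\hat h}-f\|^2=O(R_n)\ \text{ for every density } f\in\mathbb L^2(\mathbb R)\text{ with }\mathbb E|X|^p<\infty$$
*if and only if $\beta_k\ge\vartheta$.*

For the range $\gamma=1/3$ of BCG, the least admissible $p\ge2$ is as follows.

| Rule | $n^{-\beta_k}$ | Gaussian kernel | Flat-top kernel |
|---|---|---|---|
| (GL), $\kappa>1$ | $n^{1-p/2}$ | $22/7$ | $4$ |
| (CV), and (EGL) with $1<\kappa<2$ | $n^{7/6-p}$ | $2$ | $13/6$ |
| (EGL), $\kappa>2$ | $o(1/n)$ | $2$ | $2$ |

By Theorem 2.1, the moments in the last column give Inequality (2) itself, for every kernel satisfying (K).

No selector with values in $(0,1]$ can work with fewer than two moments. Indeed $\|\hat f_{\hat h}\|\ge\|\hat f_1\|$ under (K), and a sum of independent terms such as $\hat f_1$ is square integrable only if each term is.

## 3. Bandwidth selection without a minimal bandwidth

We now allow $\mathcal H_n=(0,1]$. Almost surely the $Y_i$ are distinct, so that $\|\hat f_h\|^2$ and $CV(h)$ both equal $\hat v(h)+o(1)$ as $h\to0$. The criteria of (CV), and of (EGL) with $\kappa>1$, are therefore finite and continuous, and they tend to $+\infty$ at $0$. In particular they have minimizers.

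**Theorem 3.1.** *Let $\mathcal H_n=(0,1]$, and let $f$ be any density satisfying* (F)*.*

*(i) For* (CV) *and every $n\ge2$,*
$$\liminf_{x\to\infty}\ x^{1/3}\,\mathbb P\big(\|\hat f_{\hat h}-f\|^2>x\big)>0 .$$
*In particular the risk is infinite.*

*(ii) For* (EGL) *with $1<\kappa<4$ and every $n\ge4$, the risk is infinite.*

*(iii) For* (EGL) *with $\kappa>4$, Inequality (2) holds, with $c$ depending only on $\kappa$ and $C$ not depending on $n$.*

The failure of cross-validation is due to rare samples only, as the following counterpart of Stone's theorem shows.

**Theorem 3.2.** *Suppose that $\mathcal H_n=(0,1]$ or that* (H) *holds. Assume that $b(h)>0$ for all $h>0$, which is automatic for the Gaussian kernel. Then, in probability,*
$$\sup_{h\in\mathcal H_n}\Big|\frac{\|\hat f_h-f\|^2}{R(h)}-1\Big|\to0,\qquad\text{and, for (CV),}\qquad\frac{\|\hat f_{\hat h}-f\|^2}{\inf_{h\in\mathcal H_n}\|\hat f_h-f\|^2}\to1 .$$

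The first statement implies that every selector has risk at least $(1-o(1))R_n$. So, when Theorems 2.1, 2.2(i) and 3.2 all apply, the risk is of exact order $R_n+n^{-\beta_k}$.

A large gap between the mean and the median loss of cross-validation appears in Table 1 of BCG. Their experiments use light tails and $h\ge0.1$, and we do not claim that our theorems account for those numbers.

## 4. Proofs

Constants $c,C$ may change from line to line. They do not depend on $h$, nor on $n$ unless $n$ is said to be fixed.

### 4.1. Notation and elementary bounds

The density $g$ of $Y$ is $g(y)=\int_y^\infty f(x)dx/x$ for $y>0$, with the symmetric formula for $y<0$. It is nonincreasing in $|y|$ on each half-line, and
$$g(y)\le|y|^{-1}\,\mathbb P(|X|\ge|y|),\qquad g(y)\le\|f\|\,|y|^{-1/2}. \tag{4}$$
Hence $y^2g(y)$ and $|y|^3g(y)$ are bounded.

Let $\hat\phi(\omega)=n^{-1}\sum_j(1+i\omega Y_j)e^{i\omega Y_j}$. Then $\mathbb E\hat\phi=f^*$ and $\hat f_h^*(\omega)=K^*(h\omega)\hat\phi(\omega)$. Put $Z_h=\hat f_h-f_h$. By (K), $\|Z_h\|$ is nonincreasing and $b(h)$ is nondecreasing in $h$. Moreover $u\mapsto K_h\star u$ and $u\mapsto u-K_h\star u$ are contractions of $\mathbb L^2$.

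For an even real Schwartz function $G$, and with $u=(y-z)/h$, define
$$\Gamma_{G,h}(y,z)=\partial_y\partial_z\big[yz\,G_h(y-z)\big]=\frac{G(u)+uG'(u)}h-\frac{yz\,G''(u)}{h^3}. \tag{5}$$
By Fourier inversion, $\langle L_h(y),L_h(z)\rangle=\Gamma_{K\star K,h}(y,z)$, and
$$\frac1{2\pi}\int G^*(h\omega)|\hat\phi(\omega)|^2d\omega=\frac1{n^2}\sum_{i,j}\Gamma_{G,h}(Y_i,Y_j). \tag{6}$$
We also have $\hat v(h)=n^{-2}\sum_i\|L_h(Y_i)\|^2$ and, with $\theta=n/(n-1)\in[1,2]$,
$$CV(h)=\|\hat f_h\|^2-\frac{2\theta}{n^2}\sum_{i\ne j}\Gamma_{K,h}(Y_i,Y_j). \tag{7}$$

Let $\psi(u)=(1+|u|)^{-50}$ and $0<h\le1$. Since $|y|\vee|z|\le(|y|\wedge|z|+h)(1+|u|)$, there is a constant $C_G$, depending only on $G$, such that
$$\sup_{s\in[h/2,h]}h^3|\Gamma_{G,s}(y,z)|\le C_G\,(|y|\wedge|z|+h)^2\,\psi\Big(\frac{y-z}h\Big). \tag{8}$$
Separating $|Y|\le h$ from $|Y|>h$ and using the boundedness of $|y|^3g(y)$, we get
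$$\sup_y\ \mathbb E\Big[(|Y|+h)^3\,\psi\Big(\frac{y-Y}h\Big)\Big]\le Ch. \tag{9}$$
Bound $(|y|\wedge|z|+h)^4$ by $(|y|+h)(|z|+h)^3$. Then (8) and (9) yield
$$\mathbb E\big[h^6\,\Gamma_{G,s}^2(Y_1,Y_2)\big]\le Ch,\qquad s\in[h/2,h]. \tag{10}$$
If $t=G_h\star w$ with $w\in\mathbb L^2$, then
$$\mathbb E\big(t(Y)+Yt'(Y)\big)^2\le2\|t\|_\infty^2+C\|t'\|^2\le C\|w\|^2h^{-2}. \tag{11}$$

For a symmetric function $H$, let
$$H^\circ(y,z)=H(y,z)-\mathbb EH(y,Y)-\mathbb EH(Y,z)+\mathbb EH(Y_1,Y_2),$$
and set $W_G(h)=n^{-2}\sum_{i\ne j}\Gamma^\circ_{G,h}(Y_i,Y_j)$. We have $\|Z_h\|^2=n^{-2}\sum_i\|L_h(Y_i)-f_h\|^2+W_{K\star K}(h)$. Therefore, for every $\varepsilon>0$,
$$\big|\,\|Z_h\|^2-\hat v(h)-W_{K\star K}(h)\big|\le\varepsilon\hat v(h)+(1+\varepsilon^{-1})\|f\|^2/n. \tag{12}$$

When $h$ is fixed, we write $\psi_{ij}=\psi((Y_i-Y_j)/h)$.

### 4.2. Two preliminary lemmas

For $\eta\in(0,1)$, let
$$B_\eta=\{i:|Y_i|>\eta\sqrt n\},\qquad T_G(h)=\frac1{n^2}\sum_{i\ne j\in B_\eta}\Gamma_{G,h}(Y_i,Y_j).$$
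The first lemma says that, at all bandwidths simultaneously, only the observations in $B_\eta$ matter. It uses no more than two moments.

**Lemma 4.1.** *Let $G$ be an even real Schwartz function and $\varepsilon>0$. For every small enough $\eta$, there is $C$ such that, for all $n$,*
$$\mathbb E\sup_{0<h\le1}\big(|W_G(h)-T_G(h)|-\varepsilon v(h)\big)_+\le C/n .$$

**Proof.** For $s\le h$ we have $v(s)\ge\sigma^2\|K'\|^2/(nh^3)$. After changing $\varepsilon$ and summing over $h=2^{-j}$, it is enough to prove that
$$\mathbb E\Big(\sup_{s\in[h/2,h]}nh^3|W_G(s)-T_G(s)|-3\varepsilon\Big)_+\le Ch^4,\qquad 0<h\le1. \tag{13}$$

Fix $h$ and put $\tau=\eta\sqrt n\,h^{1/12}$. Write $h^3\Gamma_{G,s}=H_1+H_2$, where $H_1$ is the restriction to $\{|y|\wedge|z|\le\tau\}$. Then $nh^3(W_G-T_G)(s)=S_1+S_2+S_3$, with
$$S_1=\frac1n\sum_{i\ne j}H_1^\circ(Y_i,Y_j),\qquad S_2=\frac1n\sum_{i\ne j}(H_2^\circ-H_2)(Y_i,Y_j),$$
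$$S_3=\frac1n\sum_{i\ne j}H_2(Y_i,Y_j)\,\mathbf 1_{|Y_i|\wedge|Y_j|\le\eta\sqrt n}.$$
We show that $\mathbb E(\sup_s|S_l|-\varepsilon)_+\le Ch^4$ for $l=1,2,3$. For $l=1,2$ it suffices to show that $\mathbb E\sup_s|S_l|^q\le Ch^4$ with $q=24$.

*The term $S_1$.* On the support of $H_1$ we have $|y|\wedge|z|+h\le2\sqrt n\,h^{1/12}$. By (8)–(10),
$$\mathbb EH_1^2\le Ch,\qquad\sup_y\mathbb EH_1^2(y,Y)\le C\sqrt n\,h,\qquad\mathbb E|H_1|^q\le C\big(\sqrt n\,h^{1/12}\big)^{2q-5}h .$$
For the last bound, the remaining five powers of $|y|\wedge|z|+h$ were bounded by $(|y|+h)^2(|z|+h)^3$. Inequality (26) of the Appendix gives
$$\mathbb E|S_1|^q\le C\big(h^{q/2}+n^{1-q/4}h^{q/2}+n^{-1/2}h^{1+(2q-5)/12}\big)\le Ch^4 .$$
Next, $s\,\partial_s\Gamma_{G,s}=\Gamma_{\tilde G,s}$, where $\tilde G(u)=-(uG(u))'$ is again even and Schwartz. As $\tau$ does not depend on $s$, the same moment bound holds for $s\,\partial_sS_1$. Integrating over $[h/2,h]$ and applying Minkowski's inequality gives the bound for the supremum.

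*The term $S_2$.* Since $h\le\tau/\eta$, (4) and (8) give $\mathbb E\sup_s|H_2(y,Y)|\le C(h/\tau)\mathbf 1_{|y|>\tau}$. Let $\nu=\#\{i:|Y_i|>\tau\}$. This variable is binomial, with mean at most $Cn\tau^{-2}\le Ch^{-1/6}$. Thus
$$\sup_s|S_2|\le Ch^{11/12}(\nu+\mathbb E\nu),$$
and the right-hand side has $\mathbb L^q$-norm at most $Ch^{3/4}$.

*The term $S_3$.* By (8), $\sup_s|S_3|\le C_G(\eta+h)^2\sum\psi_{ij}$, where the sum is over $i\ne j$ with $|Y_i|,|Y_j|>\tau$. Form a graph on these indices by joining $i$ and $j$ when $|Y_i-Y_j|\le h^{11/12}$. The pairs that are not joined contribute to the sum a term of expectation at most
$$Cn^2\tau^{-2}\cdot\tau^{-3}h\int_{|u|>h^{-1/12}}\psi(u)du\le Ch^4 .$$

Let $\mathcal N$ be the number of acyclic sets of eight edges. If $\mathcal N=0$, a spanning forest has at most seven edges, so the graph has at most $\binom82=28$ edges. If $\mathcal N>0$, every edge belongs to such a set. In both cases there are at most $28+8\mathcal N$ edges.

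There are finitely many shapes of forests with eight edges and no isolated vertex, and each has $j\le8$ components. Choose a root in each component and integrate from the leaves. The expected number of copies of a given shape is at most
$$\big(Cn\tau^{-2}\big)^j\big(Cn\,h^{11/12}\tau^{-3}\big)^8\le Ch^{-8/6}h^{16/3}=Ch^4 .$$
Therefore $\sup_s|S_3|\le C_G(\eta+h)^2(56+\xi)$, where $\xi\ge0$ and $\mathbb E\xi\le Ch^4$.

Take $\eta$ so small that $56\,C_G(2\eta)^2\le\varepsilon$. The required bound follows for $h\le\eta$. For $h>\eta$ it follows from $\mathbb E\sup_s|S_3|\le C\le C\eta^{-4}h^4$. This proves (13). □

The second lemma counts clusters. For a set of indices $B$ and $k\ge2$, let
$$\Xi_k(B,h)=\frac1{n^2h^3}\sum(|Y_i|+h)^2\,\psi_{ij_1}\cdots\psi_{ij_{k-1}},$$
the sum being over distinct $i,j_1,\dots,j_{k-1}\in B$.

**Lemma 4.2.** *Let $0<h\le1$ and $s\in[h/2,h]$. Then*
$$\frac1{n^2}\sum_{i\ne j\in B}|\Gamma_{K\star K,s}(Y_i,Y_j)|\le(k-2)\,\hat v(s)+C\,\Xi_k(B,h). \tag{14}$$
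*For $k=2$ this also holds with $K$ in place of $K\star K$. Moreover, if $\mathbb P(|X|>x)=O(x^{-p})$ with $p\ge2$,*
$$\mathbb E\,\Xi_k(B_\eta,h)\le Ch^{k-4}n^{-(1+k(p-1))/2},\qquad\mathbb E\,\Xi_5(\{1,\dots,n\},h)\le Cn^3h. \tag{15}$$

**Proof.** The case $k=2$ of (14) is immediate from (8). In general, write $L_i=L_s(Y_i)$ and $c_{ij}=|\langle L_i,L_j\rangle|/(\|L_i\|\|L_j\|)$. Since $\|L_i\|^2\asymp h^{-3}(|Y_i|+h)^2$, we have $c_{ij}\le\min(1,C\psi_{ij})$. The left side of (14) is at most
$$\frac1{n^2}\sum_{i\in B}\|L_i\|^2\sum_{j\in B\setminus\{i\}}c_{ij}.$$
For numbers $c_j\in[0,1]$,
$$\sum_jc_j\le k-2+\sum_{j_1<\dots<j_{k-1}}c_{j_1}\cdots c_{j_{k-1}} .$$
Indeed, both sides are affine in each $c_j$, and when all $c_j\in\{0,1\}$ the inequality reads $N\le k-2+\binom N{k-1}$. This proves (14).

We have $\mathbb E[(|Y|+h)^2\mathbf 1_{|Y|>\eta\sqrt n}]\le Cn^{1-p/2}$; for $p=2$ this uses (F). By (4),
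$$\sup_y\mathbb E\Big[\psi\Big(\frac{y-Y}h\Big)\mathbf 1_{|Y|>\eta\sqrt n}\Big]\le Ch\,n^{-(p+1)/2}.$$
Conditioning on $Y_i$ gives the first bound in (15).

For the second one, use $|y|+h\le(|z|+h)(1+|y-z|/h)$ and the second inequality of (4). They give $(|y|+h)^{1/2}\,\mathbb E\psi((y-Y)/h)\le Ch$ for all $y$. Raise this to the fourth power and condition on $Y_i$ again. □

### 4.3. Proof of Theorem 2.1

For (EGL) we replace $k$ by $\min(k,4)$. This keeps $k-1<\kappa$ and does not change the order of $n^{-1}+n^{-\beta_k}$. Below, $\zeta$ denotes nonnegative random variables that do not depend on $h$ and satisfy $\mathbb E\zeta\le C(n^{-1}+n^{-\beta_k})$. All inequalities hold simultaneously for $h\in[\underline h_n,1]$.

Hoeffding's inequality, applied to truncated versions of the $Y_i^2$, gives $\mathbb P(\hat\sigma^2<\sigma^2/2)\le e^{-cn}$. Since $v(\underline h_n)$ grows at most polynomially,
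$$v(h)\le2\hat v(h)+\zeta. \tag{16}$$
Sum the first bound of (15) over dyadic $h\ge\underline h_n$. The result is $O(n^{-\beta_k})$ for $k=2,3$ and $O(n^{-5/2}\log n)$ for $k=4$. So, for $k\in\{2,3,4\}$, Lemmas 4.1 and 4.2 together with (12) and (16) give
$$\|Z_h\|^2\le(k-1+3\varepsilon)\,\hat v(h)+\zeta. \tag{17}$$

*The rules* (GL) *and* (EGL). We begin with the usual argument of Goldenshluger and Lepski. Since $K_h\star\hat f_{\hat h}=K_{\hat h}\star\hat f_h$, for $h\in\mathcal H_n$ we have
$$\|\hat f_{\hat h}-f\|^2\le3D(h,\hat h)+3D(\hat h,h)+3\|\hat f_h-f\|^2\le6A(h)+6V(h)+3\|\hat f_h-f\|^2 .$$
The contraction properties give $D(h,h')^{1/2}\le\|Z_{h'}\|+b(h)$. Also $\mathbb EV(h)=\kappa v(h)$. Hence
$$\mathbb E\|\hat f_{\hat h}-f\|^2\le c(\kappa,\varepsilon)R_n+6\,\mathbb E\sup_{h\in\mathcal H_n}\big((1+\varepsilon)\|Z_h\|^2-V(h)\big)_+ . \tag{18}$$
For (EGL), choose $\varepsilon$ with $(1+\varepsilon)(k-1+3\varepsilon)\le\kappa$ and apply (17).

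For (GL), apply (17) with $k=2$, which is allowed because $\beta_2>\beta_1$. Then use
$$\hat v(h)\le(1+\varepsilon)v(h)+\frac{\|K'\|^2}{n\underline h_n^3}\big(\hat\sigma^2-(1+\varepsilon)\sigma^2\big)_+ ,$$
and choose $\varepsilon$ with $(1+\varepsilon)^2(1+3\varepsilon)\le\kappa$. As $\beta_1=p/2-3\gamma$, it remains to check that
$$\mathbb E\big(\hat\sigma^2-(1+\varepsilon)\sigma^2\big)_+\le Cn^{1-p/2}.$$
This is trivial for $p=2$. For $p>2$, let $\xi=Y^2\mathbf 1_{Y^2\le n}$ and $2<p'<\min(p,4)$. By (25), for $q>p$ the expectation is at most
$$\mathbb E[Y^2\mathbf 1_{Y^2>n}]+C(\mathbb E\xi^2/n)^{q/2}+Cn^{1-q}\,\mathbb E\xi^q\le Cn^{1-p/2}+Cn^{(1-p'/2)q/2}.$$
A large enough $q$ gives the claim.

*The rule* (CV). Here we use that the estimators form an ordered family, in the spirit of Kneip (1994). Put
$$Q(h)=b^2(h)+\|Z_h\|^2,\qquad J(h,h')=\langle Z_h,f-f_{h'}\rangle,$$
so that $\|\hat f_h-f\|^2=Q(h)-2J(h,h)\le2Q(h)$. Since $\mathbb E\Gamma_{K,h}(y,Y)=\langle L_h(y),f\rangle$, Formula (7) becomes
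$$CV(h)+\|f\|^2=\|\hat f_h-f\|^2-2\langle Z_h,f\rangle-2\theta W_K(h).$$
Let $h_0$ minimize $R$ on $\mathcal H_n$. Using $\langle Z_h,f_{h_0}\rangle=\langle Z_{h_0},f_h\rangle$, we obtain
$$CV(h)-CV(h_0)=Q(h)-Q(h_0)-2\Delta(h)-2\theta\big(W_K(h)-W_K(h_0)\big), \tag{19}$$
where $\Delta(h)=J(h,h)-J(h_0,h_0)+J(h,h_0)-J(h_0,h)$.

With $a=K^*(h\omega)$ and $a_0=K^*(h_0\omega)$,
$$\Delta(h)=\frac1{2\pi}\int(a-a_0)(2-a-a_0)\,(\hat\phi-f^*)\,\overline{f^*}\,d\omega .$$
Now $|a-a_0|(2-a-a_0)\le2(a\vee a_0)(1-a\wedge a_0)$. By the Cauchy–Schwarz inequality and monotonicity,
$$\max\big(|J(h,h)|,\tfrac12|\Delta(h)|\big)\le\|Z_{h\wedge h_0}\|\,b(h\vee h_0)\le\sqrt{Q(h)Q(h_0)}. \tag{20}$$

Lemmas 4.1 and 4.2 with $k=2$ give $|W_K(h)|+|W_{K\star K}(h)|\le v(h)/80+\zeta$. Inequality (12) with $\varepsilon=1/2$, together with (16), then gives $v(h)\le5Q(h)+\zeta$. Thus $2\theta|W_K(h)|\le Q(h)/4+\zeta$.

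At $h=\hat h$ the left side of (19) is nonpositive. By (20), $2|\Delta(\hat h)|\le Q(\hat h)/2+8Q(h_0)$. We conclude that $Q(\hat h)\le37Q(h_0)+\zeta$. As $\mathbb EQ(h_0)\le R_n$, the theorem holds with $c=74$. □

### 4.4. A deterministic lemma

Let $\mathcal S_0$ be the set of even real Schwartz functions vanishing at $0$. Put
$$I(\Phi)=\int\Phi(\xi)\,\xi^2d\xi,\qquad I_1=I(K^*),\qquad I_2=I\big((K^*)^2\big).$$
Note that $I(G^*)=-2\pi G''(0)$, that $I_2=2\pi\|K'\|^2$, and that $0<I_2<I_1$.

To treat the three rules together, we set for (CV)
$$\kappa=\frac{2I_1}{2I_1-I_2}\in(1,2).$$
Let $\tilde\sigma=\sigma$ for (GL), and $\tilde\sigma=\hat\sigma$ for the other two rules. For a scale $d>0$ and $\Phi=G^*$, define, using (6),
$$\mu(\Phi)=\frac{nd^3}{\tilde\sigma^2}\int\Phi(d\omega)|\hat\phi(\omega)|^2d\omega=\frac{2\pi d^3}{n\tilde\sigma^2}\sum_{i,j}\Gamma_{G,d}(Y_i,Y_j). \tag{21}$$
Here $\Phi(d\omega)$ is the value of $\Phi$ at the point $d\cdot\omega$.

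**Lemma 4.3.** *Let $\lambda>\kappa$. There exist a finite set $\mathcal F\subset\mathcal S_0$ and constants $\varepsilon_0,c,M>0$, depending only on $K,\kappa,\lambda$ and the rule, with the following property. Suppose that $d\le\varepsilon_0\min(1,\tilde\sigma)$, that $\mathcal H_n$ meets $[h,2h]$ for all $h\in[d,1/2]$, and that*
$$|\mu(\Phi)-\lambda I(\Phi)|\le\varepsilon_0\quad\text{for all }\Phi\in\mathcal F. \tag{22}$$
*Then $\hat h\le Md$ and $\|\hat f_{\hat h}-f\|\ge c\,\tilde\sigma(nd^3)^{-1/2}-b(Md)$.*

**Proof.** Put $\alpha=\tilde\sigma^2/(2\pi nd^3)$ and
$$\Phi_{r,r'}(\xi)=(1-K^*(r\xi))^2K^*(r'\xi)^2,\qquad\Theta(r,r')=\lambda I(\Phi_{r,r'}).$$
Then $D(rd,r'd)=\alpha\,\mu(\Phi_{r,r'})$. This quantity is monotone in $r$ and in $r'$, and $\Theta$ is continuous.

Consequently, on any given compact range of $(r,r')$ in $(0,\infty)^2$, we can make $D(rd,r'd)/\alpha$ uniformly as close to $\Theta(r,r')$ as we wish. It suffices to put finitely many $\Phi_{r,r'}$ in $\mathcal F$ and to take $\varepsilon_0$ small. Since $d/\tilde\sigma\le\varepsilon_0$, the ratio $V(rd)/\alpha$ is then also close to $\kappa I_2r^{-3}$.

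*The rules* (GL) *and* (EGL). As $r\to\infty$, $\Theta(r,r')$ increases to $\Theta(\infty,r')=\lambda I_2r'^{-3}$, uniformly for $r'\in[1,2]$. Let $\delta=(\lambda-\kappa)I_2/16$, and fix $M_0\ge2$ with $\Theta(\infty,M_0)<\delta$. Since $1-(1-a)^2\ge a^2$ on $[0,1]$,
$$r^3\big(\Theta(\infty,M_0)-\Theta(r,M_0)\big)\ge\lambda\int K^*(M_0\xi/r)^2K^*(\xi)^2\xi^2d\xi\ \xrightarrow[r\to\infty]{}\ \lambda I_2>\kappa I_2 .$$
We can therefore choose $M_1\ge1$, and then $M>2M_1$, such that for all $r\in[M_1,2M_1]$ and $r'\in[1,2]$,
$$\Theta(r,r')-\kappa I_2r'^{-3}>\delta>\Theta(r,M_0),\qquad\Theta(M,M_0)-\Theta(r,M_0)>\kappa I_2r^{-3}.$$

Take $h_1\in\mathcal H_n\cap[M_1d,2M_1d]$ and $h_2\in\mathcal H_n\cap[d,2d]$. For suitable $\mathcal F$ and $\varepsilon_0$,
$$D(h_1,h_2)-V(h_2)>\alpha\delta>D(h_1,M_0d),\qquad D(Md,M_0d)-D(h_1,M_0d)>V(h_1).$$
The first two inequalities show that $A(h_1)>0$, and that the supremum defining $A(h_1)$ can be restricted to $h'\le M_0d$. For such $h'$ and for $h\ge Md$, comparing the Fourier multipliers gives
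$$D(h,h')-D(h_1,h')\ge D(Md,M_0d)-D(h_1,M_0d).$$
Hence $A(h)>A(h_1)+V(h_1)$ for all $h\ge Md$, and so $\hat h\le Md$.

*The rule* (CV). By (6) and (7), $CV=P-N$, where
$$P(h)=2\theta\Big(\frac{K(0)}{nh}+\frac{\hat\sigma^2I_1}{2\pi nh^3}\Big),\qquad N(h)=\frac1{2\pi}\int\big(2\theta K^*-(K^*)^2\big)(h\omega)\,|\hat\phi(\omega)|^2d\omega .$$
Here $P\ge0$ and $N$ is nonincreasing. Since $\lambda>\kappa$, there is $M>2$ such that
$$\lambda(2\theta I_1-I_2)(r^{-3}-M^{-3})>2\theta I_1r^{-3}\qquad\text{for all }r,\theta\in[1,2].$$
The functions $K^*(r\,\cdot)^j-K^*(M\,\cdot)^j$, $j=1,2$, belong to $\mathcal S_0$ and are monotone in $r$. As above, for suitable $\mathcal F$ and $\varepsilon_0$ we get $N(h_2)-N(Md)>P(h_2)$ for $h_2\in\mathcal H_n\cap[d,2d]$. So $CV(h)\ge-N(Md)>CV(h_2)$ for all $h\ge Md$, and again $\hat h\le Md$.

*The loss.* Apply the contraction $u\mapsto u-K_{Md}\star u$ to $\hat f_{\hat h}-f$. This gives
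$$\|\hat f_{\hat h}-f\|\ge D(Md,\hat h)^{1/2}-b(Md)\ge D(Md,Md)^{1/2}-b(Md).$$
Finally $\Theta(M,M)>0$, and we may arrange that $D(Md,Md)\ge\alpha\,\Theta(M,M)/2$. □

### 4.5. Proof of Theorem 2.2

Take $d=\underline h_n$. Then $nd^3=O(1)$ and $b(Md)\to0$. We first show that, for fixed $k\ge0$ and $G^*\in\mathcal S_0$,
$$\frac{2\pi d^3}n\sum_{i,j>k}\Gamma_{G,d}(Y_i,Y_j)\to\sigma^2I(G^*)\quad\text{in probability.} \tag{23}$$
By (5) and the law of large numbers, the diagonal terms give this limit. The mean of the off-diagonal part is bounded in absolute value by $nd^3\int|G^*(d\cdot\omega)|\,|f^*(\omega)|^2d\omega$. This tends to $0$ by dominated convergence, because $G^*(0)=0$.

For its variance, note that $\mathbb E\Gamma_{G,d}(y,Y)=t(y)+yt'(y)$ with $t=G_d\star f$. The variance formula for $U$-statistics, with (10) and (11), gives the bound
$$C(nd^3)^2\big(n^{-1}d^{-2}+n^{-2}d^{-5}\big)=O(d).$$
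This proves (23).

*Part (ii).* By (23) with $k=0$, and since $\hat\sigma^2\to\sigma^2$, the assumptions of Lemma 4.3 hold with $\lambda=1$ with probability tending to one. The conclusion follows.

*Part (i).* For $\rho>0$, put
$$\lambda=\frac{\sigma^2+\rho^2}{\sigma^2}\ \text{ for (GL)},\qquad\lambda=\frac{\sigma^2+k^2\rho^2}{\sigma^2+k\rho^2}\ \text{ for (EGL) and (CV)}.$$
In the last two cases $k>\kappa$. So in all cases we can fix $\rho$ such that $\lambda>\kappa$. Let $\mathcal F$ and $\varepsilon_0$ be given by Lemma 4.3, and put $y_n=\rho\sqrt n$.

For a large constant $\Lambda$ and all large $y$,
$$g(y)+g(-y)\ge\frac{\mathbb P(y<|X|\le\Lambda y)}{\Lambda y}\ge c\,y^{-p-1}.$$
By monotonicity, $g\ge c\,y_n^{-p-1}$ on $(0,2y_n]$ or on $[-2y_n,0)$. We treat the first case, the other being symmetric.

For a small fixed $\varepsilon>0$, let
$$E'=\big\{y_n\le Y_1\le(1+\varepsilon)y_n,\ \ |Y_j-Y_1|\le\varepsilon d\ \text{ for }2\le j\le k\big\}.$$
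Then $\mathbb P(E')\ge c\,y_n^{-p}(d\,y_n^{-p-1})^{k-1}$. Let $E''$ be the event on which:

- $\max_{j>k}|Y_j|\le y_n/2$;
- $|n^{-1}\sum_{j>k}Y_j^2-\sigma^2|\le\varepsilon$;
- the two sides of (23) differ by at most $\varepsilon$ for every $G^*\in\mathcal F$.

This event is independent of $E'$, and $\mathbb P(E'')\to1$.

On $E'\cap E''$, split the sum in $\tilde\sigma^2\mu(G^*)$ into three parts. By (5), the terms with $i,j\le k$ give $k^2\rho^2I(G^*)+O(\varepsilon)+o(1)$. The terms with $i,j>k$ give $\sigma^2I(G^*)+O(\varepsilon)$. By (8), the mixed terms are at most
$$C\,\psi\Big(\frac{y_n}{3d}\Big)\,\frac1n\sum_{j>k}(|Y_j|+d)^2=o(1).$$
Also $\hat\sigma^2=\sigma^2+k\rho^2+O(\varepsilon)$. So (22) holds if $\varepsilon$ is small and $n$ is large. Lemma 4.3 then gives $\|\hat f_{\hat h}-f\|^2\ge c/(nd^3)$ on $E'\cap E''$.

On this event, $\{i:|Y_i|>y_n/2\}=\{1,\dots,k\}$. The analogous events for the $\binom nk$ sets of $k$ indices are therefore disjoint, and
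$$\mathbb E\|\hat f_{\hat h}-f\|^2\ge\frac c{nd^3}\,n^k\,y_n^{-p}\big(d\,y_n^{-p-1}\big)^{k-1}\ge c\,d^{k-4}n^{-(1+k(p-1))/2}\ge c\,n^{-\beta_k}.\qquad\square$$

### 4.6. Proof of Corollary 2.1

We claim that $R_n\ge cn^{-\vartheta}$ for every $f$, and that $R_n\le Cn^{-\vartheta}$ when $f^*$ has compact support.

Suppose first that $1-K^*(\omega)\asymp|\omega|^\ell$ near $0$. Then $b(h)\ge ch^\ell$ on $(0,1]$, because $|f^*|\ge1/2$ near $0$. If $f^*$ has compact support, we also have $b(h)\le Ch^\ell$. Balancing against $v(h)\asymp1/(nh^3)$ gives the claim. If $K$ is flat-top, then $R_n\ge v(1)$, and $b(h)=0$ for small $h$ when $f^*$ has compact support. The claim follows in this case too.

If $\beta_k\ge\vartheta$, Theorem 2.1 now gives the result.

If $\beta_k<\vartheta$, choose $p'>p$ for which this inequality still holds. Let $X$ be the sum of a Pareto variable of index $p'$ and of an independent variable whose density is a Schwartz function with compactly supported Fourier transform. Then $f\in\mathbb L^2$, $\mathbb E|X|^p<\infty$, $\mathbb P(|X|>x)\asymp x^{-p'}$, and $f^*$ has compact support. By Theorem 2.2(i), the ratio of the risk to $R_n$ tends to infinity. □

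### 4.7. Proof of Theorem 3.1

*Parts (i) and (ii).* Here $n$ is fixed. Let $k=2$ for (CV) and $k=\lfloor\kappa\rfloor+1$ for (EGL). Thus $\kappa<k\le\min(n,4)$, and we use Lemma 4.3 with $\lambda=k$.

Up to a change of sign, there is $y_0>0$ such that $g$ is bounded below by a positive constant on $(0,3y_0]$. For small $\varepsilon$ and $d$, the event
$$E_d=\big\{y_0\le Y_1\le2y_0,\ \ |Y_j-Y_1|\le\varepsilon d\ \ (2\le j\le k),\ \ 0<Y_j\le\varepsilon\ \ (j>k)\big\}$$
has probability at least $c(\varepsilon)d^{k-1}$. On $E_d$, (5) and (21) give
$$\mu(G^*)=\frac{k^2Y_1^2I(G^*)+O(\varepsilon)+O(d^2)}{kY_1^2+O(\varepsilon)},\qquad\hat\sigma^2\ge\frac{y_0^2}n .$$
Fix $\varepsilon$ small enough. Then, for all small $d$, Lemma 4.3 applies on $E_d$ and gives $\|\hat f_{\hat h}-f\|^2\ge c\,d^{-3}$. Therefore
$$\mathbb P\big(\|\hat f_{\hat h}-f\|^2>x\big)\ge c\,x^{-(k-1)/3}\quad\text{for all large }x.$$
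For $k\le4$ the right side is not integrable at infinity.

*Part (iii).* Inequality (18) remains valid. It therefore suffices to show that, for every $\varepsilon>0$,
$$\|Z_h\|^2\le(4+5\varepsilon)\hat v(h)+\zeta\quad\text{for all }h\in(0,1],\qquad\mathbb E\zeta\le C/n. \tag{24}$$
For $h\ge n^{-4}$, this follows from (17) with $k=4$, $p=2$ and $\gamma=4$.

For $h\le n^{-4}$, apply (14) with $k=5$ and $B=\{1,\dots,n\}$. Sum the second bound of (15) over the scales $2^{-j}n^{-4}$, $j\ge0$. We get $\|\hat f_h\|^2\le4\hat v(h)+\zeta$. Moreover
$$\|Z_h\|^2\le(1+\varepsilon)\|\hat f_h\|^2+(1+\varepsilon^{-1})\|f\|^2 .$$
Since $\hat v(h)\ge\|K\|^2n^3$ in this range, the last term is at most $\varepsilon\hat v(h)+C/n$. This proves (24). □

### 4.8. Proof of Theorem 3.2

For every $h>0$ we have $R_n\ge\min(b^2(h),v(h))$. Since $b(h)>0$ and $h$ is arbitrary, $nR_n\to\infty$. Also, for every $\eta$,
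$$\mathbb P(B_\eta\ne\emptyset)\le n\,\mathbb P(|Y|>\eta\sqrt n)\to0 .$$
Lemma 4.1, Inequality (12) and the convergence $\hat\sigma^2\to\sigma^2$ thus give, uniformly on $\mathcal H_n$,
$$W_K(h)=o_P(R(h)),\qquad\|Z_h\|^2=v(h)+o_P(R(h)),\qquad Q(h)=(1+o_P(1))R(h).$$

We claim that $J(h,h)$ and $\Delta(h)$ are also $o_P(R(h))$ uniformly. By (20), their ratios to $R(h)$ are at most $2\Lambda^{-1/2}+o_P(1)$ in absolute value when $R(h)>\Lambda R_n$. So it is enough to show, for fixed $\Lambda\ge1$, that $J(h,h')=o_P(R_n)$ uniformly for $h,h'$ in
$$\mathcal G=\{h\in\mathcal H_n:R(h)\le\Lambda R_n\}.$$

For $h,\tilde h\in\mathcal G$, the monotonicity of $K^*$ gives
$$\|f_h-f_{\tilde h}\|^2\le|b^2(h)-b^2(\tilde h)|,$$
$$\|Z_h-Z_{\tilde h}\|^2\le\big|\|Z_h\|^2-\|Z_{\tilde h}\|^2\big|\le|v(h)-v(\tilde h)|+o_P(R_n).$$
Divide $\mathcal G$ into at most $(\Lambda/\varepsilon+1)^2$ classes, on each of which $b^2$ and $v$ vary by at most $\varepsilon R_n$. Up to an error $(2\sqrt{\Lambda\varepsilon}+o_P(1))R_n$, the supremum of $|J|$ on $\mathcal G^2$ is a maximum over a bounded number of deterministic pairs. For each such pair, (11) with $t=K_h\star(f-f_{h'})$ gives
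$$\mathbb EJ^2(h,h')\le\frac{C\,b^2(h')}{nh^2}\le C\,b^2(h')\,n^{-1/3}v(h)^{2/3}\le CR_n^2\,(nR_n)^{-1/3}=o(R_n^2).$$
This proves the claim.

The first assertion of the theorem follows from $\|\hat f_h-f\|^2=Q(h)-2J(h,h)$. By (19), $CV(h)-CV(h_0)=R(h)-R_n+o_P(R(h))$ uniformly on $\mathcal H_n$. Hence $R(\hat h)/R_n\to1$ in probability, and the second assertion follows from the first. □

## 5. Appendix

**The Rosenthal inequality.** If $\xi_1,\dots,\xi_n$ are i.i.d. real variables and $q\ge2$, then
$$\mathbb E\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|^q\le C_q\big\{(n\,\mathbb E\xi_1^2)^{q/2}+n\,\mathbb E|\xi_1|^q\big\}. \tag{25}$$

**The Rosenthal inequality for degenerate $U$-statistics.** If $Y_1,\dots,Y_n$ are i.i.d., $H$ is a bounded symmetric measurable function and $q\ge2$, then
$$\mathbb E\Big|\sum_{i\ne j}H^\circ(Y_i,Y_j)\Big|^q\le C_q\Big\{\big(n^2\,\mathbb EH^2\big)^{q/2}+n\big(n\sup_y\mathbb EH^2(y,Y_1)\big)^{q/2}+n^2\,\mathbb E|H|^q\Big\}, \tag{26}$$
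where $\mathbb EH^2$ and $\mathbb E|H|^q$ are moments of $H(Y_1,Y_2)$. See Giné, Latała and Zinn (2000, Section 2) for decoupled sums, and de la Peña (1992) for the decoupling. The moments of $H^\circ$ have been bounded by those of $H$ through Jensen's inequality.

## References

[1] Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **10**, 3114-3152.

[2] Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.* **56**, 36-67.

[3] Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* **15**. arXiv:2009.10547.

[4] Brenner Miguel, S. and Phandoidaen, N. (2022). Multiplicative deconvolution in survival analysis under dependency. *Statistics* **56**. arXiv:2107.05267.

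[5] Brunel, E., Comte, F. and Genon-Catalot, V. (2016). Nonparametric density and survival function estimation in the multiplicative censoring model. *TEST* **25**, 570-590. Numbering refers to the preprint of March 5, 2015.

[6] de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* **20**, 1877-1892.

[7] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13-38. Birkhäuser, Boston.

[8] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608-1632.

[9] Hesse, C. H. (1999). Data-driven deconvolution. *J. Nonparametr. Stat.* **10**, 343-373.

[10] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835-866.

[11] Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger–Lepski method. *Stochastic Process. Appl.* **126**, 3774-3789.

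[12] Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis.* Chapman and Hall, London.

[13] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285-1297.

[14] Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751-761.
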